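# SCALEDGD WITH CONSTANT HEAVY-BALL MOMENTUM: ATTRACTING CYCLES AND NO GLOBAL ACCELERATION AT FIXED STEP SIZES IN (0, 1)

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Scaled gradient descent (ScaledGD) almost surely finds the best low-rank approximation of a positive semidefinite matrix for every step size $\eta\in(0,1)$. Its rate is $1-\Theta(\Delta)$, where $\Delta>0$ is the relative eigengap. Momentum improves the local rate to $1-\Theta(\sqrt\Delta)$. We prove that constant heavy-ball momentum cannot make this improvement global for step sizes bounded above by a constant less than one. For rank-one approximation of $\operatorname{diag}(1,1-\Delta)$ with small $\Delta$, every such tuning has an open set of initial points from which it either approaches a cycle or converges no faster than $1-O(\Delta)$.

Cycles also occur on every positive definite matrix whose smallest eigenvalue is simple. For rational $\eta\in(0,1)$ and momentum sufficiently close to one, an open set of trajectories aligns with the *bottom* eigenvector. On spiked matrices, with a suitably scaled Gaussian initialization, this happens with probability tending to one as the dimension grows. Nesterov momentum close to one also produces cycles, for small step sizes and nearly rank-one targets.

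## 1 INTRODUCTION

ScaledGD minimizes $\frac14\|M-XX^\top\|_F^2$ using the preconditioner $(X^\top X)^{-1}$ (Tong et al., 2021). Anonymous (2026) showed that its step size can be chosen without knowing the spectrum. For $M\succeq0$ with a gap at rank $k$, every $\eta\in(0,1)$ gives almost-sure convergence to a global minimizer. That work leaves accelerated rates open.

The natural candidate adds a constant momentum $\beta\in[0,1)$:

$$
\begin{aligned}
Y_t&=X_t+\gamma(X_t-X_{t-1}),\\
X_{t+1}&=X_t+\beta(X_t-X_{t-1})-\eta\big(Y_t-MY_t(Y_t^\top Y_t)^{-1}\big).
\end{aligned}\tag{1}
$$

Here $\gamma=0$ gives the heavy-ball method and $\gamma=\beta$ gives Nesterov's method. Jedra & Shah (2025) proposed both for $k=1$ and $\eta,\beta\in(0,1)$, and their experiments suggested accelerated global convergence. Linearization supports this: for small $\Delta$, heavy ball with $\beta=(1-\sqrt{\eta\Delta})^2$ has local rate $1-\sqrt{\eta\Delta}$. We ask:

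*Can constant momentum accelerate ScaledGD while keeping its global convergence?*

Existing lower bounds for heavy ball do not answer this question. They design an objective around a prescribed cycle, whereas here only the spectrum is free. On an eigenline, even that freedom disappears after rescaling. A counterexample must also attract an open set of trajectories with zero initial velocity, and it must exist for every accelerated tuning.

We give a negative answer for heavy ball by viewing (1) as a weakly damped area-preserving map. Resonances create two families of attracting cycles. One lies near a critical point. The other repeatedly jumps across the singularity of the preconditioner, gaining enough energy to offset the damping.

**Contributions.**

- *(i) No global acceleration.* For $\eta\le\bar\eta<1$ and small $\Delta$, no heavy-ball tuning has an almost-sure rate better than $1-C\Delta$ on $\operatorname{diag}(1,1-\Delta)$ (Theorem 3.1). The tuning may use the whole spectrum, and $C$ depends only on $\bar\eta$.
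- *(ii) Attraction to the bottom eigenvector.* For rational or sufficiently small step sizes, heavy ball with momentum close to one cycles on every positive definite matrix with a simple smallest eigenvalue (Theorem 3.2). For suitable Gaussian initializations in high dimension, failure can have probability tending to one (Corollary 7.1).
- *(iii) Loss of step-size universality for Nesterov's method.* For every sufficiently small step size, momentum close to one produces cycles on nearly rank-one matrices (Theorem 3.3).

## 2 RELATED WORK

Table 1 lists the closest results for ScaledGD.

Table 1: ScaledGD with and without momentum, at a fixed step size.

| Work | Momentum | Initialization | Result |
|---|---|---|---|
| Anonymous (2026) | None | Random | Rate $1-\Theta(\Delta)$ at rank $k$ |
| Jedra & Shah (2025) | Nesterov-type | Near a minimizer | Local acceleration at rank one |
| This work | Constant heavy ball | Random | No almost-sure rate below $1-C\Delta$ |

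**ScaledGD and acceleration.** Anonymous (2026) identifies ScaledGD with gradient descent on a log-determinant objective, which is also the information criterion of Miao & Hua (1998). Our scalar recursion is the momentum method for its one-dimensional version. Jedra & Shah (2025) prove local acceleration for a three-sequence scheme. Our results are consistent with that theorem, but they disprove global convergence of (1) over the full parameter range. The power method, by contrast, is globally accelerated by a constant momentum term (Xu et al., 2018).

**Heavy-ball lower bounds.** Lessard et al. (2016) found a strongly convex function on which heavy ball cycles. Goujaud et al. (2025) proved non-acceleration over smooth strongly convex functions. Liu et al. (2026) obtain attracting cycles with smooth objectives, and Fotopoulos et al. (2026) treat one dimension. We borrow the strategy of showing that each tuning is either slow or cyclic. In those works the hard function is built from the tuning. Ours is a fixed eigenvalue problem.

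**Weakly dissipative maps.** Small damping is known to turn elliptic periodic orbits into attractors (Feudel et al., 1996). In §5 we use Birkhoff's construction of periodic points (Siegel & Moser, 1971, §§23–24), and in §6 the idea of reducing a resonance to a pendulum (Chirikov, 1979). The work specific to ScaledGD is to exclude degenerate resonances, obtain estimates uniform as $\eta\to0$, reach the cycles from rest, and determine their transverse stability.

## 3 SETTING AND MAIN RESULTS

→ PROBLEM AND INITIALIZATION. Let $M\in\mathbb R^{n\times n}$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$ and orthonormal eigenvectors $u_i$. Write $M_1=\lambda_1u_1u_1^\top$, and $\kappa=\lambda_1/\lambda_n$ when $M\succ0$. Except in Corollary 7.1(ii), we take $k=1$ and write $x_t$ for the iterate. We always start from rest, $x_{-1}=x_0$.

We say that the method **cycles on $M$** if, for a nonempty open set of $x_0$, all iterates are defined and approach a periodic orbit on which $x_tx_t^\top$ is not constant. The open sets we construct meet $\operatorname{range}(M)$. They therefore have positive probability under $x_0=g$ and under $x_0=Mg$, with $g$ standard Gaussian.

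→ THE LOWER BOUND.

**Theorem 3.1** (No global acceleration). *Fix $\bar\eta\in(0,1)$. There are $c,C,\Delta_0>0$ such that the following holds for heavy ball on $M=\operatorname{diag}(1,1-\Delta)$, whenever $0<\Delta\le\Delta_0$, $0<\eta\le\bar\eta$ and $0\le\beta<1$.*

*(i) If $1-\beta\le c\eta$, the method cycles on $M$.*

*(ii) For every such $(\eta,\beta)$, a nonempty open set of initial points satisfies*

$$\limsup_{t\to\infty}\|x_tx_t^\top-M_1\|_F^{1/t}\ge1-C\Delta.$$

*If the constants may depend on $\eta$ and on a given $B>1$, the open sets can be taken inside $\{x:1<x^\top M^{-1}x<B\}$.*

The last set is the one used by the normalized initialization of Anonymous (2026). Their rate for $\beta=0$ matches (ii) up to the constant multiplying $\Delta$.

→ GENERAL TARGETS.

**Theorem 3.2** (Attraction to the bottom eigenvector). *Let $M\succ0$ with $\lambda_{n-1}>\lambda_n$, and let $0<\eta<1$. There are thresholds $\beta_0(\eta,\kappa)<1$ and $\eta_0(K)>0$ such that heavy ball cycles on $M$ in each of the following cases.*

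*(i) The number $\arccos(1-\eta/2)/\pi$ is irrational, as it is for every rational $\eta$, and $\beta_0(\eta,\kappa)<\beta<1$.*

*(ii) For some $K\ge\kappa$, we have $\eta\le\eta_0(K)$ and $0<1-\beta\le K\eta$.*

*The cycle lies in $\mathbb Ru_n\setminus\{0\}$, and the open set of initial points contains a positive multiple of $u_n$.*

**Theorem 3.3** (Nesterov momentum). *For every $K\ge1$ there is $\eta_0(K)>0$ with the following property. If $0<\eta\le\eta_0(K)$ and $0<1-\beta\le K\eta$, there is $\nu_0(\eta,\beta)>0$ such that Nesterov's method cycles on every nonzero $M\succeq0$ with $\lambda_2\le\nu_0\lambda_1$.*

The constants in these theorems are not explicit, and the open sets may be small. Sections 4–6 give the ingredients, and Appendix D assembles them.

## 4 THE DYNAMICS ON AN EIGENLINE

→ SCALAR RECURSION. Substituting $x_t=\sqrt{\lambda_j}\,z_tu_j$ into (1), with $\lambda_j>0$, gives

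$$y_t=z_t+\gamma(z_t-z_{t-1}),\qquad z_{t+1}=z_t+\beta(z_t-z_{t-1})-\eta y_t+\frac{\eta}{y_t}.\tag{2}$$

This is the momentum method for $z^2/2-\log|z|$. The map $F:(z_{t-1},z_t)\mapsto(z_t,z_{t+1})$ is odd, and

$$\det DF=\beta-\gamma\eta(1+y_t^{-2}).\tag{3}$$

An **accessible cycle** is an asymptotically stable periodic orbit of $F$, with $z_t^2$ nonconstant, that attracts some rest state $(z_0,z_0)$ with $z_0>0$.

→ TRANSVERSE STABILITY. Set $\nu=\lambda_i/\lambda_j$ for $i\ne j$. The linearization of (1) in direction $u_i$ is

$$v_{t+1}=v_t+\beta(v_t-v_{t-1})-\eta\Big(1-\frac{\nu}{y_t^2}\Big)\big(v_t+\gamma(v_t-v_{t-1})\big).\tag{4}$$

A cycle is **$\nu$-stable** if the transfer matrix of (4) over one period has spectral radius less than one.

**Lemma 4.1** (Lifting). *Suppose an accessible cycle attracts $(z_0,z_0)$ and is $\lambda_i/\lambda_j$-stable for every $i\ne j$. Then the method cycles on $M$ from a neighborhood of $\sqrt{\lambda_j}\,z_0u_j$.*

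→ REACHING A CYCLE FROM REST. Rest states form a line, which a small basin could miss. Area contraction forces the basin to extend far from the cycle.

**Lemma 4.2** (Extent of the basin). *Let $\mathcal D$ be a bounded open set of states. Suppose $R=\pm F^N$ is a diffeomorphism of $\mathcal D$ onto its image, with $0<\det DR<1$, and has an asymptotically stable fixed point $P$. Let $\mathcal D'\ni P$ be open, with closure in $\mathcal D\cap R(\mathcal D)$. Then there is a path in $\overline{\mathcal D'}$ from $P$ to $\partial\mathcal D'$ whose points are all attracted to the orbit of $P$ or of $-P$.*

Both lemmas are proved in Appendix A.

## 5 CYCLES NEAR A CRITICAL POINT

For heavy ball with $\beta=1$, the map $F$ preserves area and has an elliptic fixed point at $(1,1)$. Birkhoff's argument produces periodic points nearby. If these filled a closed curve, damping could remove all of them. An algebraic count excludes this.

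**Lemma 5.1** (Finitely many periodic points). *Let $\gamma=0$, $\beta=1$ and $0<\eta<1$. For every $N$, the map $F^N$ has finitely many fixed points.*

**Proposition 5.2** (Small cycles). *Fix $\eta_\circ\in(0,1)$ and $B>1$. There are $\epsilon>0$ and $\Delta_0\in(0,1/2)$ such that, whenever $|\eta-\eta_\circ|<\epsilon$ and $1-\epsilon<\beta<1$, heavy ball has an accessible cycle attracting a rest state with $1<z_0^2<B$. The cycle is $\nu$-stable either for all $\nu\in[1-2\Delta_0,1)$ or for all $\nu\in(1,1+2\Delta_0]$.*

Either alternative suffices for $\operatorname{diag}(1,1-\Delta)$, because the cycle can be placed on either axis. The proofs are in Appendix B.

## 6 CYCLES ACROSS THE SINGULARITY

Proposition 5.2 is not uniform as $\eta\to0$. For small steps we use large oscillations, on which the term $\eta/y_t$ is a perturbation.

→ COMPLEX COORDINATES. The linear part of (2) has characteristic polynomial

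$$s^2-(1+\beta-\eta-\eta\gamma)s+\beta-\eta\gamma.$$

Suppose its roots are $\zeta=e^{-\mu+i\omega}$ and $\bar\zeta$, with $0<\omega<\pi$. Then $|\zeta|^2=\beta-\eta\gamma$ and $|1-\zeta|^2=\eta$. Define

$$\chi=\zeta+\gamma(\zeta-1),\qquad w_t=\frac{\chi\,(z_t-\bar\zeta z_{t-1})}{\operatorname{Im}\zeta},\qquad b=\frac{\eta\chi}{\zeta\operatorname{Im}\zeta}.$$

Direct substitution gives $y_t=\operatorname{Im}w_t$ and

$$w_{t+1}=\zeta\Big(w_t+\frac{b}{\operatorname{Im}w_t}\Big).\tag{5}$$

Write $\psi=\arg b$, which is zero for heavy ball. Rest states with $z_0>0$ form the ray of argument $\theta_{\rm rest}=\arg(\chi(1-\bar\zeta))$.

→ RESONANCE.

**Proposition 6.1** (Large cycles). *For every $L\ge2$ there is $q_0$ such that the following holds. Let $p\ge1$ and $q\ge q_0$ be coprime, and put $\alpha=\pi/q$ and $\delta=\omega-p\alpha$. Suppose*

$$0<\delta\le L\alpha^2,\qquad0<\mu\le L\delta,\qquad|\psi|\le L\alpha,\qquad\operatorname{dist}(\theta_{\rm rest}/\alpha,\mathbb Z)\ge1/L.\tag{6}$$

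*Then (2) has an accessible cycle. If $\gamma=0$, this cycle is $\nu$-stable for all $1<\nu\le L$.*

The nonlinearity slows the rotation by about $|b|/|w_t|^2$ per step, so at $|w_t|^2\approx|b|/\delta$ it cancels the detuning $\delta$. The amplitude gained over $q$ steps is a cotangent sum, which depends on the phase at which the iterates pass zero. The cycle sits at the phase where this gain equals the loss from damping.

The stable range $\nu>1$ means that components with *larger* eigenvalues decay. This is why the bottom eigenvector attracts. Appendix C gives the proof.

## 7 FAILURE WITH HIGH PROBABILITY

**Corollary 7.1.** *(i) Spiked targets. Fix $0<\Delta<1$ and parameters satisfying Theorem 3.2 for $\operatorname{diag}(1,1-\Delta)$. Run heavy ball on $\operatorname{diag}(1,1-\Delta,\dots,1-\Delta)\in\mathbb R^{n\times n}$ from $x_0\sim\mathcal N(0,s^2I_n/n)$. For all $s$ in a nonempty open interval,*

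$$\mathbb P\Big(\lim_{t\to\infty}\frac{u_1^\top x_t}{\|x_t\|}=0\Big)\xrightarrow[n\to\infty]{}1.$$

*(ii) Exact parameterization. Fix a method and parameters covered by Theorem 3.1(i), 3.2 or 3.3. Let $M$ be an orthogonal projector of rank $k$, and let $X_0=sk^{-1/2}MG$ with $G\in\mathbb R^{n\times k}$ standard Gaussian. For every sufficiently large fixed $s$, the probability that $X_tX_t^\top\to M$ tends to zero as $k\to\infty$.*

The proof is in §D.3.

## 8 CONCLUSION

For step sizes $\eta\le\bar\eta<1$, constant heavy-ball momentum cannot improve the order of the gap dependence in the global guarantee for ScaledGD. The momentum needed for local acceleration already creates attracting cycles on a $2\times2$ matrix.

The lower bound does not cover restarts, time-varying momentum, or step sizes that approach or exceed one. Lemma 5.1 fails at $\eta=1$, where $(a,a,1/a,1/a)$ is a cycle for every $a\ne0$. For Nesterov's method we prove failure only at small step sizes, and its behavior at a step such as $\eta=1/2$ remains open.

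## REFERENCES

Anonymous. ScaledGD for underparameterized matrix factorization: Global convergence and step-size universality. Submitted to ICLR 2027, 2026.

J. Carr. *Applications of Centre Manifold Theory*. Springer, 1981.

B. V. Chirikov. A universal instability of many-dimensional oscillator systems. *Physics Reports*, 52, 1979.

U. Feudel, C. Grebogi, B. R. Hunt, and J. A. Yorke. Map with more than 100 coexisting low-period periodic attractors. *Physical Review E*, 54, 1996.

K. Fotopoulos, M. Helcig, K. Deck, and J. Alsbach. Non-acceleration of the heavy-ball method in 1D. arXiv:2610.25104, 2026.

B. Goujaud, A. Taylor, and A. Dieuleveut. Provable non-accelerations of the heavy-ball method. *Mathematical Programming*, 2025.

Y. Jedra and D. Shah. k-SVD with gradient descent. arXiv:2502.00320, 2025.

Y. A. Kuznetsov. *Elements of Applied Bifurcation Theory*, 3rd edition. Springer, 2004.

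L. Lessard, B. Recht, and A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM Journal on Optimization*, 26(1), 2016.

K. Liu, Q. Wu, Z. Sun, M. Chen, S. Li, and B. Qu. Sharp initialization guarantees for the heavy-ball method. arXiv:2610.10369, 2026.

V. A. Marchenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1(4), 1967.

Y. Miao and Y. Hua. Fast subspace tracking and neural network learning by a novel information criterion. *IEEE Transactions on Signal Processing*, 46(7), 1998.

C. L. Siegel and J. K. Moser. *Lectures on Celestial Mechanics*. Springer, 1971.

T. Tong, C. Ma, and Y. Chi. Accelerating ill-conditioned low-rank matrix estimation via scaled gradient descent. *Journal of Machine Learning Research*, 22(150), 2021.

P. Xu, B. He, C. De Sa, I. Mitliagkas, and C. Ré. Accelerated stochastic power iteration. In *AISTATS*, 2018.

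## A PROOFS :: SHARED LEMMAS

We use the following form of the Schur criterion. If a real $2\times2$ matrix $J$ has $0<\det J<1$ and $\operatorname{tr}J>0$, then

$$J\text{ has spectral radius}<1\iff\det(J-I_2)=1-\operatorname{tr}J+\det J>0.\tag{7}$$

We also use the reduction principle for a fixed point of a smooth map with no multiplier outside the closed unit disc. Such a point is asymptotically stable exactly when it is so on a center manifold (Carr, 1981, §2.8). For a local diffeomorphism, the map is locally topologically conjugate to the product of its restriction to that manifold and a linear contraction (Kuznetsov, 2004, §5.1).

### A.1 Proof of Lemma 4.1

The states on the eigenline form an invariant plane. Along the cycle, the linearization of (1) is block diagonal, with one block for this plane and one copy of (4) for each $i\ne j$. The latter blocks are strictly stable.

If the planar block is strictly stable too, the cycle is linearly stable. Otherwise, a center manifold inside the plane is a center manifold of the full period map, and the reduction principle gives asymptotic stability. In both cases the basin is open and contains the stated rest state. □

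### A.2 Proof of Lemma 4.2

Let $\mathcal B$ be the open set of states attracted to the orbit of $P$ or of $-P$. Let $\mathcal C$ be the component of $\mathcal B\cap\mathcal D$ containing $P$.

Suppose $\mathcal C\subseteq\mathcal D'$. Then $R^{-1}(\mathcal C)$ is connected, contains $P$, and lies in $\mathcal B\cap\mathcal D$. Hence $R^{-1}(\mathcal C)\subseteq\mathcal C$. This is impossible, because $\mathcal C$ has finite positive area and $R^{-1}$ strictly increases area.

Thus a path in $\mathcal C$ joins $P$ to a point outside $\mathcal D'$. Stop it when it first meets $\partial\mathcal D'$. □

## B PROOFS :: CYCLES NEAR A CRITICAL POINT

### B.1 Proof of Lemma 5.1

**Step 1: a limit at infinity.** Put $c=2-\eta\in(1,2)$. Fixed points of $F^N$ give solutions of

$$z_{t+1}+z_{t-1}-cz_t=\eta/z_t,\qquad t\in\mathbb Z/N\mathbb Z.\tag{8}$$

After multiplication by $z_t$, these equations define an algebraic subset of $\mathbb C^N$. An infinite complex algebraic set is unbounded. So if the lemma fails, there are solutions with $S=\max_t|z_t|\to\infty$ and $z/S\to a\ne0$. Define

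$$e_t=a_{t+1}+a_{t-1}-ca_t=\lim\frac{\eta}{Sz_t}.$$

In particular, $a_t\ne0$ implies $e_t=0$.

**Step 2: counting.** Multiply (8) by $Sa_t$ and sum over $t$. This gives

$$\sum_te_t\,Sz_t=\eta\sum_ta_t\,S/z_t.$$

Each nonzero term on either side tends to $\eta$. Therefore

$$\#\{t:e_t\ne0\}=\#\{t:a_t\ne0\}.\tag{9}$$

If $a$ has no zero entry, the left side vanishes, a contradiction.

Otherwise, split the support of $a$ into maximal cyclic runs. A run of length one would force $c=0$, and a run of length two would force $c^2=1$. So each run has at least three entries. Every $t$ with $e_t\ne0$ lies outside the support and next to a run, so each run accounts for at most two such indices. This contradicts (9). □

### B.2 Proof of Proposition 5.2

**Step 1: nonzero twist.** First take $\eta=\eta_\circ$ and $\beta=1$. With $s_t=z_t-1$ and $\cos\Omega=1-\eta$, recursion (2) reads

$$s_{t+1}+s_{t-1}-2\cos\Omega\,s_t=\eta(s_t^2-s_t^3)+O(s_t^4).$$

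Since $0<\Omega<\pi/2$, we have $e^{ij\Omega}\ne1$ for $1\le j\le4$. Birkhoff's normal form for area-preserving maps (Siegel & Moser, 1971, §23) then gives a real-analytic coordinate $\xi\in\mathbb C$ in which

$$F(\xi)=\xi\exp\big(i\Omega+i\Omega_1|\xi|^2\big)+O(|\xi|^4),\qquad\Omega_1\in\mathbb R.$$

Normalize it so that $s=\xi+\bar\xi+a_2(\xi^2+\bar\xi^2)+a_0|\xi|^2+O(|\xi|^3)$. Comparing quadratic terms gives $a_0=1$ and $a_2=-1/(6-4\eta)$. Comparing coefficients of $\xi|\xi|^2$ gives $-2\Omega_1\sin\Omega=\eta(2a_0+2a_2-3)$. Hence

$$\Omega_1=\frac{\sin\Omega}{3-2\eta}>0.$$

**Step 2: a high iterate.** Write $\xi=(I/(N\Omega_1))^{1/2}e^{i\theta}$. For $I$ in a compact subset of $(0,\infty)$, one step is

$$(I,\theta)\mapsto(I,\theta+\Omega+I/N)+O(N^{-3/2})$$

in the $C^1$ norm. Composing $N$ steps gives $(I,\theta+N\Omega+I)+O(N^{-1/2})$ in $C^1$. The same radial estimate shows that $F^N$ is defined on the enclosed disc.

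Fix a large $N$ with $N\Omega$ close to $2\pi\mathbb Z$. Let $\mathcal D=\{|I-8\pi|<7\pi\}$ and $\mathcal D'=\{|I-8\pi|<6\pi\}$. We can arrange that:

- a lift of $R=F^N$ is as close as we wish in $C^1$ to $(I,\theta)\mapsto(I,\theta+I)$ on $\overline{\mathcal D}$, and $\overline{\mathcal D'}\subset R(\mathcal D)$;
- all intermediate iterates satisfy $z_t\in(1/2,2)$;
- the rest states with $1<z_0<\sqrt B$ cross $\mathcal D$ along an arc on which $\theta$ is nearly constant.

Keep $N$ and the coordinates fixed. These properties persist for $(\eta,\beta)$ near $(\eta_\circ,1)$.

**Step 3: an attracting fixed point.** By the implicit function theorem, there is an analytic closed graph $I=\Gamma(\theta)$, near $I=8\pi$, on which $R$ increases the lifted angle by exactly $8\pi$. Let $g(\theta)$ be the change of $I$ along this graph. Zeros of $g$ are fixed points of $R$.

At $(\eta_\circ,1)$, the graphs $\Gamma$ and $\Gamma+g$ enclose equal areas, and $g\not\equiv0$ by Lemma 5.1. So $g$ takes both signs. This remains true for nearby parameters, and from now on we take $\beta<1$.

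The analytic periodic function $g$ has isolated zeros, including an upward and a downward sign change. Let $e$ be the angular displacement minus $8\pi$. In the local coordinates $(\theta,e)$, the displacement of $R$ is $(g(\theta)+O(e),e)$. The two sign changes therefore give fixed points with opposite indices $\pm1$. Let $P$ be one with index $+1$.

The multipliers at $P$ have product $\beta^N<1$ by (3), and their sum is close to two. Either both lie inside the unit disc, or they are real with $0<m_1<1\le m_2$. The case $m_2>1$ has index $-1$ and is excluded. If $m_2=1$, the index equals that of the restriction to the one-dimensional center manifold. An isolated fixed point of an increasing interval map has index $+1$ only if it attracts from both sides. Thus $P$ is asymptotically stable. Its orbit is positive and nonconstant, since $(1,1)\notin\mathcal D$.

**Step 4: a rest state in the basin.** The heavy-ball map is injective, so Lemma 4.2 applies. It gives a path in the basin from $P$ to $|I-8\pi|=6\pi$.

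Under $R$, the difference between the lifted angles of the two endpoints changes by nearly $6\pi$ in absolute value. Hence the path or its image spans an angle greater than $5\pi/2$. Both lie in $\mathcal D$, so one of them crosses the arc of rest states. The cycle or its negative is therefore accessible. These two cycles have the same equation (4).

**Step 5: transverse stability.** Let $D(\nu)$ be the trace of the $N$-step transfer matrix of (4). It is a polynomial of degree $N$, and the determinant of that matrix is $\beta^N$. For $\nu=1$, the sequence $v_t=z_t$ is a periodic solution, so $D(1)=1+\beta^N$.

All zeros of $D$ are real. Indeed, if $D(\nu)=0$, there is a nonzero solution for which $\tilde v_t=\beta^{-t/2}v_t$ satisfies $\tilde v_{t+N}=i\tilde v_t$ and

$$\sqrt\beta\,(\tilde v_{t+1}+\tilde v_{t-1})=(1+\beta-\eta+\eta\nu z_t^{-2})\,\tilde v_t.$$

Multiply by $\overline{\tilde v_t}$ and sum over a period. The left side is real, so $\nu$ is real.

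The coefficients of $D$ are uniformly bounded, since $N$ is fixed and $z_t\in(1/2,2)$. As $D(1)>1$, there is a uniform $\Delta_0$ with $D>0$ on $|\nu-1|\le2\Delta_0$. Because its zeros are real, $\log D$ is strictly concave there. Consequently $0<D(\nu)<1+\beta^N$ throughout at least one side of $\nu=1$ in this interval. Criterion (7) finishes the proof. □

## C PROOFS :: CYCLES ACROSS THE SINGULARITY

This appendix proves Proposition 6.1. Set

$$\sigma=q\delta=O(\alpha),\qquad\ell=\mu/\delta\in(0,L],\qquad\tau=\sigma/\sqrt\alpha=O(\sqrt\alpha),\qquad\varepsilon=(\log q)^2/q.$$

All estimates are uniform under (6), and $o(1)$ refers to $q\to\infty$.

**Step 1: polar form.** Write $w_t=(|b|/\delta)^{1/2}e^{\rho_t+i\theta_t}$. Equation (5) becomes

$$
\begin{aligned}
\rho_{t+1}\pm i\theta_{t+1}&=\rho_t\pm i\theta_t-\mu\pm i\omega+\log(1+a_t^\pm),\\
a_t^\pm&=\delta e^{\pm i\psi-2\rho_t}(\cot\theta_t\mp i).
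\end{aligned}\tag{10}
$$

These equations extend holomorphically to complex $(\rho_t,\theta_t)$.

Write $\theta_{\rm rest}=\alpha(j+\phi_{\rm rest})$ with $j\in\mathbb Z$ and $\phi_{\rm rest}\in[1/L,1-1/L]$. Start from $\rho_0=\rho$ and $\theta_0=\alpha(j+\phi)$. Here $\phi$ ranges over any fixed compact subset of the strip $0<\operatorname{Re}\phi<1$, and $\rho$ over a small complex disc $|\rho|\le r_0$. The radius $r_0$ and the implied constants may depend on this compact set and on $L$.

Define reference angles $\vartheta_t=\theta_0+tp\alpha$. Since $p$ and $q$ are coprime, for $0\le t<q$ they run through $\alpha(\phi+m)$, $0\le m<q$, modulo $\pi$. Summing over this range gives

$$
\begin{aligned}
\sum\cot\vartheta_t&=q\cot\pi\phi,&\qquad\sum\csc^2\vartheta_t&=q^2\csc^2\pi\phi,\\
\sum|\csc\vartheta_t|&=O(q\log q),&\sum|\csc\vartheta_t|^2&=O(q^2).
\end{aligned}\tag{11}
$$

**Step 2: the return map.** Suppose that, up to some time, $|\rho_t|\le1$ and $|\theta_t-\vartheta_t|\le c_1\alpha$. Take $c_1$ small enough that $|\sin\theta|\asymp|\sin\vartheta_t|$ for all $\theta$ within this distance of $\vartheta_t$. Expanding (10) gives

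$$
\begin{aligned}
\rho_{t+1}-\rho_t&=-\mu+\delta e^{-2\rho_t}\cot\theta_t+O(r_t),\\
\theta_{t+1}-\theta_t&=p\alpha+\delta(1-e^{-2\rho_t})+O(r_t),
\end{aligned}
$$

where $r_t=\alpha\delta|\csc\vartheta_t|+\delta^2|\csc\vartheta_t|^2$. By (11), $\sum r_t=O(\sigma\varepsilon)$. Summing the first line and then the second yields

$$\rho_t-\rho=O(\sigma\log q),\qquad\theta_t-\vartheta_t=t\delta(1-e^{-2\rho})+O(\sigma\varepsilon).\tag{12}$$

For a small enough disc and large $q$, these bounds imply the two assumed bounds at the next time. By induction, (12) holds for all $t\le q$.

Now consider $\delta\sum e^{-2\rho_t}\cot\theta_t$. Replacing $\rho_t$ by $\rho$ changes it by $O(\sigma^2\log^2q)=O(\sigma\varepsilon)$. Replacing $\theta_t$ by $\vartheta_t$ changes it by

$$O\big(\delta q^2\cdot\sigma(|\rho|+\varepsilon)\big)=O\big(\sigma(|\rho|+\varepsilon)\big).$$

Hence $R=(-1)^pF^q$ sends $(\rho,\phi)$ to $(\rho+\sigma A_1,\ \phi+(\sigma/\alpha)A_2)$, where $A_1,A_2$ are holomorphic and

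$$A_1=\cot\pi\phi-\ell+O(|\rho|+\varepsilon),\qquad A_2=1-e^{-2\rho}+O(\varepsilon).\tag{13}$$

For real states, the one-step determinant (3) equals

$$e^{-2\mu}\big(1-\delta\sin\psi\,e^{-2\rho_t}\csc^2\theta_t\big).$$

The subtracted term is $O(\alpha)$. It is nonnegative because $\operatorname{Im}b=\eta\gamma/|\zeta|^2$. Thus $0<\det DR<1$ in the state plane.

**Step 3: an attracting fixed point.** Let $\phi_\star\in(0,1)$ solve $\cot\pi\phi_\star=\ell$. Consider the rectangle $|\rho|\le C_1\varepsilon$, $|\phi-\phi_\star|\le C_2\varepsilon$, choosing first $C_1$ and then $C_2$ large. The function $A_2$ has opposite signs on one pair of sides, and $A_1$ on the other. The Poincaré–Miranda theorem gives a common zero $P$, which is a fixed point of $R$.

Cauchy's estimates applied to (13) give, at $P$,

$$
\begin{aligned}
\partial_\rho A_1&=O(1),&\qquad\partial_\phi A_1&=-\pi\csc^2\pi\phi_\star+O(\varepsilon),\\
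\partial_\rho A_2&=2+O(\varepsilon),&\partial_\phi A_2&=O(\varepsilon).
\end{aligned}
$$

So $J=DR(P)$ has trace $2+o(1)$, and

$$\det(J-I_2)=\tau^2\big(2\pi\csc^2\pi\phi_\star+o(1)\big)>0.$$

By (7), $P$ is asymptotically stable.

If $z_t^2$ were constant on its orbit, $|y_t|$ would take at most two values. But $|y_t|=(|b|/\delta)^{1/2}(1+o(1))|\sin\vartheta_t|$ takes more than two values for large $q$. So $z_t^2$ is nonconstant.

**Step 4: a rest state in the basin.** Put $\rho=\sqrt\alpha\,m$. Since $\varepsilon/\sqrt\alpha\to0$, formula (13) gives

$$R(m,\phi)=(m,\phi)+\tau\big[(\cot\pi\phi-\ell,\ 2m)+o(1)\big].\tag{14}$$

This holds on compact complex sets, and hence in $C^1$ on compact real sets. It is an approximate Euler step for a flow that conserves

$$H=m^2+V(\phi),\qquad V(\phi)=\ell\phi-\pi^{-1}\log\sin\pi\phi.$$

The potential $V$ is strictly convex, has its minimum at $\phi_\star$, and diverges at both ends of $(0,1)$.

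Choose $H_1$, depending only on $L$, so that $V\le H_1-1$ on $[1/(2L),1-1/(2L)]$. Let $\mathcal D'=\{H<H_1\}$ and $\mathcal D=\{H<H_1+1\}$. For large $q$, the point $P$ lies in $\mathcal D'$, and $R$ is $C^1$-close to the identity on the convex set $\mathcal D$. It is therefore a diffeomorphism onto an image containing $\overline{\mathcal D'}$. Lemma 4.2 gives a path in the basin, contained in $\overline{\mathcal D'}$, from $P$ to the level $H=H_1$.

This level is a closed orbit of the flow, with period bounded uniformly for $\ell\in[0,L]$. It visits both $\phi<1/(2L)$ and $\phi>1-1/(2L)$. By (14) and Gronwall's inequality, the iterates of $R$ follow the flow with error $o(1)$ over one such period, uniformly on $\overline{\mathcal D'}$.

The images of the path thus stay in $\mathcal D$ during this period. They all begin at $P$, and their other endpoints visit both sides of $\phi=\phi_{\rm rest}$. One image must meet this line, which consists of rest states. The cycle or its negative is accessible.

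**Step 5: transverse stability.** Let $\gamma=0$, so that $\psi=0$. In the complex coordinate of §6, equation (4) becomes

$$\hat v_{t+1}=\zeta\Big(\hat v_t+\frac{b\nu\operatorname{Im}\hat v_t}{(\operatorname{Im}w_t)^2}\Big).$$

Put $\xi_t=\hat v_t/w_t$ and $c_t=a_t^+/(1+a_t^+)$. Dividing by $w_{t+1}=\zeta w_t(1+a_t^+)$ gives

$$\xi_{t+1}-\xi_t=c_t\big[(\nu-1)\operatorname{Re}\xi_t+(\nu\cot\theta_t-i)\operatorname{Im}\xi_t\big].$$

In the coordinates $(\operatorname{Re}\xi,\ \operatorname{Im}\xi/\sqrt\alpha)$, one step has matrix $I_2+E_t$, where

$$E_t=\begin{pmatrix}(\nu-1)\operatorname{Re}c_t&\sqrt\alpha\,(\nu\cot\theta_t\operatorname{Re}c_t+\operatorname{Im}c_t)\\(\nu-1)\operatorname{Im}c_t/\sqrt\alpha&\nu\cot\theta_t\operatorname{Im}c_t-\operatorname{Re}c_t\end{pmatrix}.$$

On the cycle, $\rho_t=O(\varepsilon)$, $a_t^+=O(\alpha)$ and $\csc\theta_t=(1+O(\varepsilon))\csc\vartheta_t$. From $c_t=(a_t^++|a_t^+|^2)/|1+a_t^+|^2$ we obtain

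$$\operatorname{Im}c_t=-\delta(1+O(\varepsilon)),\qquad\operatorname{Re}c_t=\delta\cot\theta_t+O(\varepsilon\delta|\csc\theta_t|).$$

By (11), $\sum\|E_t\|=O(\tau)$, and the diagonal entries contribute only $O(\sigma\log q)=o(\tau)$. In the ordered product $J_\nu$ of the $q$ matrices $I_2+E_t$, the terms of order two or more total $O(\tau^2)$. Each of these estimates carries an extra factor $\nu-1$ in the first column. Thus, uniformly for $1<\nu\le L$,

$$J_\nu-I_2=\tau\begin{pmatrix}(\nu-1)\,o(1)&\nu\pi\csc^2\pi\phi_\star+o(1)\\-(\nu-1)(1+o(1))&o(1)\end{pmatrix}.$$

It follows that $\operatorname{tr}J_\nu>0$ and $\det(J_\nu-I_2)>0$.

Since $w_q=(-1)^pw_0$, the $q$-step transfer matrix of (4) is similar to $(-1)^pJ_\nu$. In particular, $\det J_\nu=\beta^q\in(0,1)$. Criterion (7) proves $\nu$-stability. □

## D PROOFS :: MAIN RESULTS

### D.1 Proof of Theorems 3.2 and 3.3

**Step 1: small step sizes.** Let $0<1-\beta\le K\eta$ and $\gamma\in\{0,\beta\}$. Implied constants depend on $K$. For small $\eta$, the characteristic roots are nonreal. The identities $|\zeta|^2=\beta-\eta\gamma$ and $|1-\zeta|^2=\eta$ give

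$$0<\mu=O(\eta),\qquad\omega=\sqrt\eta\,(1+O(\eta)),\qquad\psi=O(\omega),\qquad\theta_{\rm rest}=\pi/2+O(\omega).$$

Take $p=1$ and $q\in\{\lceil\pi/\omega\rceil+1,\lceil\pi/\omega\rceil+2\}$. For both choices, $\omega/q\le\delta\le3\omega/q$, so $\delta\asymp\alpha^2\asymp\eta$.

The two values of $\theta_{\rm rest}/\alpha=q\theta_{\rm rest}/\pi$ differ by $1/2+O(\omega)$. One of them is therefore at distance at least $1/5$ from $\mathbb Z$. With that choice, (6) holds for some $L=L(K)\ge K$. Also $q\ge q_0(L)$ once $\eta$ is small enough.

**Step 2: a fixed step size.** Let $\gamma=0$. At $\beta=1$ we have $\mu=0$, $2\cos\omega=2-\eta$ and $\theta_{\rm rest}=(\pi+\omega)/2$. If $\omega/\pi$ is rational, then $2\cos\omega$ is an algebraic integer. This is impossible for rational $\eta\in(0,1)$.

Assume $x=\omega/\pi$ is irrational. We claim that there are coprime pairs $(p,q)$, with $q$ arbitrarily large, such that

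$$p+q\text{ is odd},\qquad0<x-p/q\le2/q^2.$$

Let $p_j/q_j<x$ be a continued-fraction convergent. If $p_j+q_j$ is odd, use it. Otherwise both are odd, and $p_{j+1}q_j-p_jq_{j+1}=1$ shows that $p_{j+1}+q_{j+1}$ is odd. In that case take $(p,q)=(p_j+p_{j+1},q_j+q_{j+1})$. Then

$$\frac pq\le\frac{p_{j+2}}{q_{j+2}}<x<\frac{p_{j+1}}{q_{j+1}}=\frac pq+\frac1{qq_{j+1}},$$

and $q\le2q_{j+1}$ proves the claim.

Set $L=\max\{4,\kappa\}$ and fix such a pair with $q$ large. At $\beta=1$ we have $0<\delta<\alpha^2$. Moreover,

$$\frac{\theta_{\rm rest}}{\alpha}=\frac{p+q}2+\frac{\delta}{2\alpha}$$

is within $O(\alpha)$ of $\mathbb Z+\frac12$. By continuity, (6) holds for all $\beta<1$ sufficiently close to one.

**Step 3: lifting.** In both cases Proposition 6.1 gives an accessible cycle. For heavy ball, place it on $u_n$. All ratios $\lambda_i/\lambda_n$ with $i<n$ lie in $(1,L]$, so Lemma 4.1 proves Theorem 3.2.

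For Nesterov's method, equation (4) with $\nu=0$ has constant coefficients and roots $\zeta,\bar\zeta$ inside the unit disc. By continuity, the cycle is $\nu$-stable for $0\le\nu\le\nu_0$, for some $\nu_0>0$. Placing it on $u_1$ proves Theorem 3.3. □

### D.2 Proof of Theorem 3.1

**Step 1: cycles when $1-\beta\le c\eta$.** For $\Delta\le1/2$, Theorem 3.2(ii) with $K=2$ covers $\eta\le\eta_0(2)$ and $1-\beta\le2\eta$.

Cover the remaining compact interval $[\eta_0(2),\bar\eta]$ by finitely many neighborhoods from Proposition 5.2, with $B=2$. Let $c\le1$ and $\Delta_0\le1/2$ be smaller than all the corresponding values of $\epsilon$ and $\Delta_0$.

In the first alternative of that proposition, place the cycle on $u_1$, where $\nu=1-\Delta$. In the second, place it on $u_2$, where $1<\nu=(1-\Delta)^{-1}\le1+2\Delta$. Lemma 4.1 proves (i). It also proves (ii) for these parameters, since the error does not tend to zero.

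**Step 2: the local rate.** At the minimizer $u_1$, the radial characteristic polynomial is $s^2-(1+\beta-2\eta)s+\beta$. The transverse one is

$$\Pi(s)=s^2-c_\infty s+\beta,\qquad c_\infty=1+\beta-\eta\Delta>0.$$

Both have their roots inside the unit disc, so the minimizer is asymptotically stable. Let $\varrho$ be the largest modulus of a root of $\Pi$. We claim that

$$\varrho\ge1-\frac{4\eta\Delta}{1-\beta}.\tag{15}$$

If $(1-\beta)^2<4\eta\Delta$, this follows from $\varrho\ge\sqrt\beta\ge\beta$. Otherwise,

$$\Pi(1-r)=r^2-(1-\beta+\eta\Delta)r+\eta\Delta$$

is positive at $r=0$ and nonpositive at $r=2\eta\Delta/(1-\beta)$. It has a root between these values, which gives (15).

**Step 3: trajectories from rest.** Start near $u_1$ with nonzero second coordinate $v_0$. This coordinate obeys $v_{t+1}=c_tv_t-\beta v_{t-1}$, where

$$c_t=1+\beta-\eta+\eta(1-\Delta)/\|x_t\|^2.$$

By asymptotic stability, $c_t$ stays uniformly close to $c_\infty$ and converges to it.

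Suppose first that both roots of $\Pi$ have modulus $\sqrt\beta$. The inverse transfer matrices then converge to a matrix of spectral radius $\beta^{-1/2}$, so $\limsup|v_t|^{1/t}\ge\varrho$.

Otherwise the roots satisfy $0\le s_2<s_1=\varrho<1$. Fix $s\in(s_2,s_1)$ with $s\ge\varrho-\eta\Delta/(1-\beta)$. Since $\Pi(s)<0$, we have $c_t-\beta/s>s$ for all $t$ when $x_0$ is close enough to $u_1$. The ratio $v_t/v_{t-1}$ starts at one, and by induction it stays at least $s$.

The off-diagonal entry of $x_tx_t^\top-M_1$ is $(1+o(1))v_t$. In both cases, (15) therefore gives

$$\limsup_{t\to\infty}\|x_tx_t^\top-M_1\|_F^{1/t}\ge1-\frac{5\eta\Delta}{1-\beta}.$$

For $1-\beta>c\eta$, this proves (ii) with $C=5/c$.

**Step 4: normalized initial points.** For fixed $\eta$ and $B$, use only Proposition 5.2 in Step 1. The resulting initial point has $x_0^\top M^{-1}x_0=z_0^2\in(1,B)$. The open set in Step 3 also meets $\{1<x^\top M^{-1}x<B\}$, because $u_1$ lies on the boundary of this set. □

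### D.3 Proof of Corollary 7.1

**(i)** The iterates remain in the plane spanned by $u_1$ and the projection of $x_0$ onto $u_1^\perp$. There they follow heavy ball for $\operatorname{diag}(1,1-\Delta)$. Their initial coordinates converge in probability to $(0,s)$. By Theorem 3.2, the open basin of a cycle on the second axis contains $(0,s)$ for an open interval of $s$.

**(ii)** In an orthonormal basis of $\operatorname{range}(M)$, the iterate is a $k\times k$ matrix, and the nonlinear term in (1) is $Y_t^{-\top}$. Write the initial matrix as $U\operatorname{diag}(z_{0,i})V^\top$. By induction, the iterate is $U\operatorname{diag}(z_{t,i})V^\top$, where each $z_{t,i}$ follows (2) from rest. Convergence to $M$ requires $z_{t,i}^2\to1$ for every $i$.

The proofs above supply an accessible cycle. Its basin contains the rest states of a bounded open interval $\mathcal I\subset(0,\infty)$. By the Marchenko–Pastur theorem, the empirical distribution of the $z_{0,i}$ converges in probability to the quarter-circle law, whose density is positive on $(0,2s)$. If $2s>\sup\mathcal I$, some $z_{0,i}$ lies in $\mathcal I$ with probability tending to one. □
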